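# Minimal Gain Growth in Distributed Prescribed-Time Convex Optimization for Networked Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the feedback gain must grow in distributed prescribed-time convex optimization (DPTCO) for networked Euler–Lagrange systems. The agents measure gradients at their own positions, exchange only positions, and must reach the optimum at time $T$ with bounded torque. Controllers may have arbitrary memory, and the gain is the Lipschitz constant from the measurement history to the torque. Memory is known to remove the need for unbounded gain in stabilization. We show that it does not do so in optimization. Let $s=T-t$ and $\ell=\ln(eT/s)$. For strongly convex costs with Lipschitz Hessians in dimension $n\ge2$, the least possible order of the gain is exactly $s^{-2}\ell^{-1}$. The customary order $s^{-2}$ can therefore be lowered by one logarithm and no further. A distributed controller attains this order without knowing the inertia. When only the gradients are Lipschitz, a single robot can still save the logarithm, but a network cannot: order $s^{-2}$ suffices, and order $s^{-2}\ell^{-\beta}$ is impossible for every $\beta>1/n$. This last bound holds even if each agent knows its own cost completely.

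## 1 Introduction

In distributed convex optimization for networked Euler–Lagrange systems (NELSs), a group of robots must meet at the minimizer of a sum of private costs. Asymptotic solutions were given by Zhang et al. (2017) for known gradient functions and by Qin et al. (2022) for gradients measured at the current position. Zuo et al. (2024) combined measured gradients with the time-varying gains of Song et al. (2017). Their robots exchange only positions and come to rest at the optimum at a prescribed time $T$, with bounded torque.

That design uses a function $\mu$ with $\mu\to\infty$ and $\dot\mu\le\tilde b\mu^2$. These conditions force $\mu\ge 1/(\tilde b(T-t))$. The torque multiplies a position error by $\mu^2$, so its coefficient grows at least like $(T-t)^{-2}$. We ask how much of this growth is required by the problem itself.

Existing converse results concern stabilization. Shakouri (2022) showed that prescribed-time attractive linear systems have singular coefficients, and Aldana-López et al. (2023) showed that a class of prescribed-time algorithms is fragile under noise. The closest work is Abdel Aal et al. (2026). It proves that a trajectory with $\|\dot z\|\le L(t)\|z\|$ can reach the origin only if $\int_0^TL=\infty$, and that some vector field does so whenever the integral diverges. It also notes that $L=1/((T-t)\ln(eT/(T-t)))$ qualifies, although the corresponding motion has unbounded speed.

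Controllers with memory need not obey such a pointwise inequality. Delayed feedback achieves exact stabilization in fixed time with bounded gains (Karafyllis, 2006; Zhou et al., 2022), and the idea has been carried to extremum seeking (Espitia et al., 2025). The known converses thus leave open whether DPTCO needs unbounded gain at all.

We prove lower bounds for deterministic controllers with arbitrary memory. With $s=T-t$ and $\ell=\ln(eT/s)$, the contributions are as follows.

First, measured gradients force gain of order $s^{-2}\ell^{-1}$ in every dimension $n\ge2$, even for smooth and nearly quadratic costs.

Second, this order is attained with bounded torque and unknown inertia. It is attained on any connected graph if the Hessians are Lipschitz, and by a single robot if only the gradients are Lipschitz.

Third, communication through positions is a separate obstruction. For two or more robots and the cost class of Zuo et al. (2024), gain of order $s^{-2}\ell^{-\beta}$ is impossible for every $\beta>1/n$. The power $2$ in their design is therefore optimal in every dimension.

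Section 2 formulates the problem. Section 3 proves the first lower bound, Section 4 constructs the controllers, and Section 5 proves the network lower bound. Section 6 gives two examples and Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

The initial time is $0$, and $s=T-t$, $\ell=1+\ln(T/s)$. The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\dots,e_n$, and $\|x\|_t$ is the supremum of a signal $\|x\|$ over $[0,t]$. For two closed-loop runs, $\delta x$ is the difference of their signals $x$. The set of symmetric matrices with spectrum in $[a,b]$ is $\mathcal S(a,b)$, and projection onto it is in the Frobenius norm. The letter $c$ denotes positive constants that may change from line to line.

The graph on $\mathcal V=\{1,\dots,N\}$ is undirected and connected. Its weights are $a_{ij}$, and its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

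### 2.2 Problem Formulation

For $i\in\mathcal V$, consider
$$M^i(q^i)\ddot q^i+C^i(q^i,\dot q^i)\dot q^i=\tau^i,\qquad q^i\in\mathbb R^n, \tag{1}$$
with $\|q^i(0)\|\le R$ and $T\|\dot q^i(0)\|\le R$ for some $R>0$. We assume the following properties, which hold for point masses and revolute manipulators.

**Property 2.1.** $M^i$ is $C^1$, $k_mI\le M^i\le k_MI$ with $k_m>0$, and $\dot M^i-2C^i$ is skew-symmetric.

**Property 2.2.** $M^i$ is $k_C$-Lipschitz. The matrix $C^i(q,v)$ is linear in $v$, has norm at most $k_C\|v\|$, and is $k_C\|v\|$-Lipschitz in $q$.

Fix $0<\rho<\varrho$ and $\varsigma>0$, and put $\bar\rho=(\rho+\varrho)/2$.

**Definition 2.1.** The class $\mathcal F_1$ consists of the tuples $f=(f^1,\dots,f^N)$ in which each $f^i$ is $\rho$-strongly convex, has a $\varrho$-Lipschitz gradient, and satisfies $\|\nabla f^i(0)\|\le R$. The subclass $\mathcal F_2$ consists of the tuples with $\varsigma$-Lipschitz Hessians.

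Write $F=\sum_if^i$ and let $z^*$ be its minimizer, so that $\|z^*\|\le R/\rho$. Agent $i$ measures
$$\zeta^i=\big(q^i,\ s\dot q^i,\ \chi^i,\ \nabla f^i(q^i)\big),\qquad \chi^i=\textstyle\sum_ja_{ij}(q^i-q^j).$$
A controller is any rule $\tau^i(t)=\Pi^i(t,\zeta^i|_{[0,t]})$.

**Definition 2.2.** A controller *solves DPTCO on* $\mathcal F\subseteq\mathcal F_1$ if there is $U<\infty$ with the following property. For every $f\in\mathcal F$, the closed loop has a unique Carathéodory solution on $[0,T)$, called the run of $f$, along which $\|\tau^i\|\le U$ and $(q^i,\dot q^i)\to(z^*,0)$ as $t\to T$.

Zero torque keeps the robots at the optimum after $T$.

### 2.3 Gain of a Controller with Memory

**Definition 2.3.** A locally bounded measurable function $K:[0,T)\to[0,\infty)$ is a *gain* of the controller on $\mathcal F$ if
$$\|\delta\tau^i(t)\|\le K(t)\,\|\delta\zeta^i\|_t \tag{2}$$
for all $i$ and $t$, and for any two runs with the same plant and initial state and with costs in $\mathcal F$.

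For example, the feedback $-k_1q/s^2-k_2\dot q/s$ has gain $(k_1+k_2)s^{-2}$. Our lower bounds hold for each fixed plant, graph and initial state, all of which the designer may know. Our controllers satisfy (2) for arbitrary pairs of measurement histories.

Replacing $t$ by $t/T$ and $\tau$ by $T^2\tau$ preserves (1), $\zeta^i$, $\ell$ and $s^2K$. We therefore take $T=1$ in all constructions and proofs. For the runs $q,\tilde q$ of $f,\tilde f$, set
$$D(t)=\max_i\|\delta q^i\|_t,\qquad \eta^i(t)=\|(\nabla f^i-\nabla\tilde f^i)(q^i)\|_t .$$
All lemmas are proved in the appendix.

**Lemma 2.1.** Let a controller solve DPTCO on $\mathcal F$ with gain $K$. There are constants $c_0$, depending only on $k_m,\varrho,\mathcal L$, and $c_1\ge1$, independent of the costs, such that the following hold.

(a) Every run satisfies $\|q^i-z^*\|\le c_1s^2$, $\|\dot q^i\|\le c_1s$ and $\|\ddot q^i\|\le c_1$.

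(b) For any two runs, almost everywhere,
$$\|\delta\ddot q^i(t)\|\le(c_0K(t)+c_1)\big(D(t)+\|s\,\delta\dot q^i\|_t+\eta^i(t)\big). \tag{3}$$

(c) If $\eta^i(t')=0$ for all $i$, the two runs coincide on $[0,t']$. If two runs coincide on $[0,t']$ and $\|\nabla f^i-\nabla\tilde f^i\|\le\bar\eta$ everywhere for all $i$, then for $t\ge t'$,
$$D(t)\le\bar\eta\Big(\exp\int_{t'}^t\kappa-1\Big),\qquad \kappa=3s(c_0K+c_1). \tag{4}$$

Both lower bounds use local changes of the costs. Fix a smooth function $\psi$ that equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball. Define
$$\Phi_{v,z,r}(x)=\psi\big((x-z)/r\big)\,v^\top(x-z).$$
For some $c_\psi\ge1$, its derivatives satisfy
$$\|\nabla^k\Phi_{v,z,r}\|\le c_\psi\|v\|\,r^{1-k},\qquad k=1,2,3. \tag{5}$$

## 3 Gain Forced by Measured Gradients

We change the cost inside a ball that the robot has not yet entered, in the manner of the resisting oracles of Nemirovski and Yudin (1983). By (4), the robot needs a fixed amount of $\int sK$ to respond to the change. Until then its path misses most of the possible minimizers.

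**Theorem 3.1.** Let $n\ge2$. There is $\gamma_0>0$, depending only on $n,N,k_m,\varrho,\mathcal L$, such that any gain $K$ of any controller that solves DPTCO on $\mathcal F_2$ satisfies
$$\int_0^t(T-t')K(t')\,dt'\ \ge\ \gamma_0\ln\ell(t)-O(1)\qquad(t\to T). \tag{6}$$
In particular, $\limsup_{t\to T}s^2\ell K\ge\gamma_0$.

**Proof.** Choose $z_0\ne q^1(0)$ with $\bar\rho\|z_0\|\le R/2$, and let $f_0^i=\bar\rho\|x-z_0\|^2/2$. Put $r_{j+1}=r_j^7$, with $r_0>0$ so small that
$$r_0\le\|q^1(0)-z_0\|,\qquad 36(c_1+1)r_0<1,\qquad c_\psi N\varrho\sum_jr_j\le\min\Big\{\frac R2,\frac{\varrho-\rho}2,\varsigma\Big\}.$$
Let $\epsilon_0=\ln(1+1/(2c_\psi N\varrho))$. Fix $t\in(0,1)$ and put $J=\lceil\epsilon_0^{-1}\int_0^t\kappa\rceil$. Choose $0=t_0<\dots<t_J=t$ so that $\kappa$ has integral at most $\epsilon_0$ on each subinterval.

We construct $f_j\in\mathcal F_2$, with minimizer $z_j$, whose run satisfies $\|q^1-z_j\|\ge r_j$ on $[0,t_j]$. This holds for $j=0$.

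Given $f_j$, let $W$ be a two-dimensional disc of radius $r_j^3$ centered at $0$. For $w\in W$, put $v(w)=\sum_i\nabla f_j^i(z_j+w)$. Obtain $f_w$ from $f_j$ by subtracting $\Phi_{v(w),z_j,r_j}$ from $f_j^1$.

The map $v$ is $N\varrho$-Lipschitz and $v(0)=0$. By (5), the first three derivatives of the subtracted term are at most $c_\psi N\varrho r_j$. Summing these bounds over the steps shows that $f_w\in\mathcal F_2$. Since $\|w\|<r_j/2$, the minimizer of $f_w$ is $z_j+w$.

The change is supported in a ball that agent 1 avoids until $t_j$. By Lemma 2.1(c), all the runs $q_w$ coincide on $[0,t_j]$. Then (4), (5) and the choice of $\epsilon_0$ give
$$\|q_w^1-q_{w'}^1\|\le\tfrac12\|w-w'\|\quad\text{on }[0,t_{j+1}].$$

Divide $[0,t_{j+1}]$ into at most $(c_1+1)/r_{j+1}$ intervals of length at most $r_{j+1}/c_1$. On each of them, any run moves by at most $r_{j+1}$. Call $w$ *bad* for an interval if $\|q_w^1-z_j-w\|<r_{j+1}$ somewhere in it. If $w$ and $w'$ are bad for the same interval, then
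$$\|w-w'\|<3r_{j+1}+\tfrac12\|w-w'\|,$$
so $\|w-w'\|<6r_{j+1}$. The bad points are therefore covered by discs of total area at most $36\pi(c_1+1)r_j^7$. This is less than the area $\pi r_j^6$ of $W$. Take $f_{j+1}=f_w$ for a point $w$ that is bad for no interval.

Finally, Lemma 2.1(a) applied to $f_J$ gives $r_0^{7^J}\le c_1s(t)^2$. Since $r_0$ does not depend on $t$, we get $J\ln7\ge\ln\ell(t)-O(1)$. This is (6) with $\gamma_0=\epsilon_0/(3c_0\ln7)$. The last assertion follows because the derivative of $\ln\ell$ is $1/(s\ell)$. ∎

**Remark 3.1.** The constant $\gamma_0$ does not depend on $U$, so stronger actuators do not lower the threshold. The theorem also applies to $\mathcal F_1$, which contains $\mathcal F_2$.

## 4 DPTCO Algorithm Design

The controller repeats a fixed sequence of small motions on shrinking scales. Superlinear reduction of the error allows the repetitions to be long in logarithmic time, and this lowers the gain.

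### 4.1 Stages and Slots

There are three modes. Put $\epsilon=1/(40n)$ and let $\ell_1\ge2$ be large. Define a clock $\xi$ and a sequence $\ell_j$ by the following table, where $r_j=e^{-4\ell_j}$.

| Mode | $\xi$ | $\ell_{j+1}$ | $r_{j+1}$ |
|---|---|---|---|
| Newton | $\ln\ell$ | $3\ell_j/2$ | $r_j^{3/2}$ |
| Scan | $\ln\ell$ | $(1+\epsilon/2)\ell_j$ | $r_j^{1+\epsilon/2}$ |
| Gradient | $\ell$ | $\ell_j+1$ | $e^{-4}r_j$ |

In this section $t_j$ is defined by $\ell(t_j)=\ell_j$, and stage $j$ is $[t_j,t_{j+1}]$. We maintain
$$\|q^i(t_j)-z^*\|+s(t_j)\|\dot q^i(t_j)\|\le r_j,\qquad i\in\mathcal V. \tag{7}$$
On $[0,t_1)$ we use the constant-gain feedback
$$\tau^i=-k_0^2\big(\nabla f^i(q^i)+k_p\chi^i\big)-k_0\dot q^i. \tag{8}$$

**Lemma 4.1.** For every $\ell_1\ge2$ there are $k_0,k_p$ such that (8) has bounded torque and yields (7) for $j=1$, uniformly over the plants, initial states and costs of Section 2.2.

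Each stage is divided into a fixed number of slots of equal $\xi$-length. Fix a smooth nondecreasing function $\Upsilon$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On a slot $[t_a,t_b]$, put
$$\phi(t)=\Upsilon\Big(\frac{\xi(t)-\xi(t_a)}{\xi(t_b)-\xi(t_a)}\Big).$$
Both clocks satisfy $\dot\xi\le1/s$ and $|\ddot\xi|\le\dot\xi/s$. Hence
$$0\le\dot\phi\le c\dot\xi,\qquad|\ddot\phi|\le c\dot\xi/s. \tag{9}$$
Except in one slot of the scan mode, the torque is
$$\tau^i=\ddot\phi\,u^i+\frac{\dot\phi}{s(t_a)}\,v^i, \tag{10}$$
where the vectors $u^i,v^i$ are computed at time $t_a$.

Within stage $j$, write $r=r_j$. The relation $x\simeq y$ means $\|x-y\|\le cr^{7/4}$, with $c$ independent of $j$, $\ell_1$, the plant and the run. Let $A^i=M^i(z^*)^{-1}$.

**Lemma 4.2.** Suppose that (7) holds, that $\|\tau^i\|\le cr^{19/20}s^{-2}$ on stage $j$, and that $\ell_1$ is large enough. Then $\|q^i-z^*\|+s\|\dot q^i\|\le r^{9/10}$ throughout the stage. On each slot, $q^i\simeq\bar q^i$ and $s\dot q^i\simeq s\dot{\bar q}^i$, where $\bar q^i$ solves $\ddot{\bar q}^i=A^i\tau^i$ from the same state at $t_a$.

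The vector $p^i=q^i+s\dot q^i$ is measured, and $\dot p^i=s\ddot q^i$. Over a slot, $\int s\ddot\phi=\int\dot\phi=1$ and $\int\ddot\phi=0$. Under (10), Lemma 4.2 therefore gives
$$\begin{aligned}p^i(t_b)&\simeq p^i(t_a)+A^i(u^i+\theta v^i),\\ (s\dot q^i)(t_b)&\simeq\frac{s(t_b)}{s(t_a)}\big((s\dot q^i)(t_a)+A^iv^i\big),\end{aligned} \tag{11}$$
where $\theta=\int s\dot\phi/s(t_a)\in[0,1]$.

### 4.2 The Program of One Stage

Set $c_2=3+n/k_m$ and $Q=2N\varrho(c_2+2)$. Let $\mathrm{sat}$ be the projection onto the ball of radius $\bar Qr$, where $\bar Q$ is fixed in the proof of Theorem 4.1.

**S1 (calibration).** For $k=1,\dots,n$, use one slot with $u^i=re_k$ and $v^i=0$. Form the matrix whose columns are the resulting increments of $p^i$, divided by $r$. Project it onto $\mathcal S(k_M^{-1},k_m^{-1})$, and call the inverse of the projection $\hat M^i$.

**S2 (braking).** Use one slot with $u^i=0$ and $v^i=-\hat M^i\,\mathrm{sat}(s\dot q^i)$.

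From now on, to *move by* $d$ means to use one slot with $u^i=\hat M^i\,\mathrm{sat}(d)$ and $v^i=0$.

**S3 (averaging).** For $k=2,\dots,N$, every agent moves by $-\chi^i/\lambda_k$. This is the finite-time averaging scheme of Kibangou (2012). It rests on the identity
$$\textstyle\prod_{k=2}^N(I-\mathcal L/\lambda_k)=1_N1_N^\top/N. \tag{12}$$

The last step needs the sum of the local gradients. This sum is $O(r)$, but its terms are generally of order one and cannot be sent directly by motions of size $r$. We send them modulo $2\pi Qr$. Modular messages were used for quantized decentralized learning by Lu and De Sa (2020). Here they are placed on a circle, which makes the encoding Lipschitz.

**Summation routine.** Each agent $l$ samples $g^l=\nabla f^l(q^l)$ and forms, entry by entry, the two vectors
$$r\cos\big(g^l/(Qr)\big),\qquad r\sin\big(g^l/(Qr)\big).$$
These $2N$ vectors are sent in turn. To send a vector $d$:

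1. Its owner moves by $Nd$, and the other agents move by $0$.
2. All agents perform S3.
3. Each agent records its net displacement over steps 1 and 2 as its copy of $d$, and then moves by minus that copy.

Each agent divides its copies by $r$ and clips their entries to $[-1,1]$. For each coordinate, it multiplies its copies of the $N$ complex numbers $\cos+\mathrm i\sin$. It clips the imaginary part of the product to $[-\sin1,\sin1]$ and applies $Qr\arcsin$. The resulting vector is the output.

**S4 (descent).**

- *Newton mode.* Run the summation routine to obtain $G_0$. For each $k=1,\dots,n$, move by $re_k$, run the routine to obtain $G_k$, and move by $-re_k$. Project the matrix with columns $(G_k-G_0)/r$ onto $\mathcal S(N\rho,N\varrho)$ to obtain $\hat H$. Move by $-\hat H^{-1}G_0$.
- *Gradient mode.* Choose $J_0$ with $c_2(1-\rho/\varrho)^{J_0}\le e^{-4}/2$. Repeat $J_0$ times: run the summation routine to obtain $G_0$, and move by $-G_0/(N\varrho)$.
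- *Scan mode* ($N=1$). Take a smooth curve $\Gamma:[0,1]\to\mathbb R^n$ with $\Gamma(0)=\Gamma(1)=0$ that passes within $r^\epsilon$ of every point of the ball of radius $k_Mc_2$. Visiting $cr^{-n\epsilon}$ grid points in turn gives such a curve, with first and second derivatives at most $cr^{-2n\epsilon}=cr^{-1/20}$. For one slot, apply the open-loop torque $r\frac{d^2}{dt^2}\Gamma(\phi(t))$. Then move by $\hat z-q$, where
$$\hat z_k=\min_{t\in[t_a,t_b]}\big\{q_k(t)+\|\nabla f^1(q(t))\|/\rho\big\},\qquad k=1,\dots,n. \tag{13}$$

### 4.3 Prescribed-Time Convergence and Gain

**Theorem 4.1.** For suitable parameters and some $\gamma_1<\infty$, the controller solves DPTCO

1. on $\mathcal F_2$ with gain $\gamma_1s^{-2}\ell^{-1}$, in Newton mode;
2. on $\mathcal F_1$ with gain $\gamma_1s^{-2}\ell^{-1}$, in scan mode, if $N=1$;
3. on $\mathcal F_1$ with gain $\gamma_1s^{-2}$, in gradient mode.

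The same controller serves all plants and initial states of Section 2.2, and its torque tends to zero as $t\to T$.

**Proof.** *Gain and torque.* The vectors $u^i/r$ and $v^i/r$ are computed from the history of $\zeta^i/r$ in the current stage by a fixed finite list of operations. These are linear maps, projections, sines and cosines, products of bounded factors, inversion on compact sets of positive definite matrices, $\arcsin$ on $[-\sin1,\sin1]$, and the minimum (13). Each operation is Lipschitz, and the results are bounded. Hence
$$\|u^i\|+\|v^i\|\le cr,\qquad \|\delta u^i\|+\|\delta v^i\|\le c\|\delta\zeta^i\|_{t_a},$$
with $c$ independent of the stage. The scan torque does not depend on the measurements.

By (9) and (10), the gain after $t_1$ is at most $c\dot\xi/s$, which has the claimed form. The gain of (8) is bounded on $[0,t_1]$ and is absorbed in $\gamma_1$. On stage $j$, since $\ell_{j+1}\le3\ell_j/2$,
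$$\|\tau^i\|\le cr^{19/20}s^{-2}\le ce^{-4\ell_j/5}.$$

*One stage.* Assume (7), so that Lemma 4.2 applies. We first calculate as if $\mathrm{sat}$ were inactive.

By (11), S1 gives $\hat M^i=M^i(z^*)+O(r^{3/4})$. Step S2 then gives $s\dot q^i\simeq0$. Every later move preserves this relation, and a move by $d$ changes $q^i$ by $\simeq d$.

Steps S1 and S2 change $p^i$ by at most $nr/k_m$ and $r$, respectively, up to $O(r^{7/4})$. By (12), after S3 all positions satisfy $q^i\simeq x$ for one point $x$ with $\|x-z^*\|\le c_2r$.

Suppose the summation routine starts with all $q^i\simeq y$, where $\|y-z^*\|\le(c_2+1)r$. By (12), each copy of a vector $d$ is $\simeq d$, and the agents return to $\simeq y$. The exact product has imaginary part $\sin(\sum_lg^l/(Qr))$, entry by entry. Moreover, $\sum_lg^l\simeq\nabla F(y)$ and $\|\nabla F(y)\|\le Qr/2$. The arcsine therefore recovers the sum, and every agent's output is $\simeq\nabla F(y)$.

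In Newton mode, the Lipschitz Hessians give
$$\hat H=\nabla^2F(z^*)+O(r^{3/4}),\qquad G_0\simeq\nabla^2F(z^*)(x-z^*).$$
The stage ends with $q^i\simeq z^*$.

In gradient mode, each exact gradient step contracts the distance to $z^*$ by the factor $1-\rho/\varrho$. The stage ends with $\|q^i-z^*\|\le e^{-4}r/2+O(r^{7/4})$.

In scan mode, Lemma 4.2 gives $q\simeq x+rA^1\Gamma(\phi)$ during the scan and $s\dot q\simeq0$ at its end. The path thus passes within $O(r^{1+\epsilon})$ of $z^*$. Since $\rho\|q-z^*\|\le\|\nabla f^1(q)\|\le\varrho\|q-z^*\|$, we have
$$0\le\hat z_k-z_k^*\le(1+\varrho/\rho)\min_t\|q(t)-z^*\|.$$
The stage ends with $\|q-z^*\|=O(r^{1+\epsilon})$.

In each mode, (7) follows for $j+1$ once $\ell_1$ is large.

*Choice of parameters.* If every $\simeq$ above is read as an equality, all arguments of $\mathrm{sat}$ are bounded by $Q'r$, with $Q'$ independent of $\bar Q$. Take $\bar Q=Q'+1$. Induction over the finitely many slots of a stage shows that $\mathrm{sat}$ is indeed inactive when $\ell_1$ is large. Fix such an $\ell_1$, and then take $k_0,k_p$ from Lemma 4.1.

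Now (7) holds for all $j$. Lemma 4.2 gives $q^i\to z^*$ and $\|\dot q^i\|\le r_j^{9/10}/s(t_{j+1})\to0$. ∎

**Remark 4.1.** The design uses the bound $R$, the agent indices and the whole spectrum of $\mathcal L$. Zuo et al. (2024) need only $\lambda_2$ and $\lambda_N$ from the graph, and no bound on the initial state. The purpose of Theorem 4.1 is to identify the least order of the gain, and its constants are not optimized.

## 5 Gain Forced by Position-Only Communication

We now show that the first two parts of Theorem 4.1 cannot be merged when $n,N\ge2$. A network with small gain can be simulated by a discrete protocol in which long messages arrive late. Such a protocol cannot locate the minimizer quickly.

The hard instances use pointer chasing and round elimination (Nisan and Wigderson, 1993). Recursive geometric instances of this kind appear in the streaming and communication bounds of Chan and Chen (2007) and Assadi et al. (2019). Bit complexity for distributed convex optimization goes back to Tsitsiklis and Luo (1987). These bounds do not apply directly here, because exact positions carry infinitely many bits and there are no rounds.

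### 5.1 Pointer Chasing with Delayed Messages

Let $\mathcal B$ be a set with $B$ elements. Let $\mathcal X_0$ be a singleton, and put $\mathcal X_{d+1}=\mathcal B\times\mathcal X_d^{\mathcal B}$. An element $X=(a,(X_b)_{b\in\mathcal B})$ is a tree with root label $a$.

Two parties hold $X,Y\in\mathcal X_{L+1}$. Set $X^0=X$ and $Y^0=Y$. Let $a_m,b_m$ be the root labels of $X^m,Y^m$, and put
$$X^{m+1}=X^m_{b_m},\qquad Y^{m+1}=Y^m_{a_m}.$$
In round $m=0,\dots,L-1$, each party composes messages $Z_{m,j}$ for $0\le j<L-m$. They are functions of its own input and of the messages published in earlier rounds. Message $Z_{m,j}$ takes at most $e^{h_j}$ values and is published in round $m+j$.

**Lemma 5.1.** Suppose that $B\ge32$ and $\sum_{j\ge0}h_j(16/B)^j\le1/8$. Then there are two input pairs with the same published messages, the same labels $a_0,\dots,a_{L-1}$ and $b_0,\dots,b_L$, and different labels $a_L$.

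The trees can be encoded in admissible costs.

**Lemma 5.2.** Let $N\ge2$. There is $c_3\ge12\sqrt n$ with the following property. For an integer $n_0\ge2$, put $\mathcal B=\{0,\dots,n_0-1\}^n$ and $\Lambda=c_3n_0$. For every $L$, each pair $(X,Y)\in\mathcal X_{L+1}^2$ determines a tuple in $\mathcal F_1$ in which $f^1$ depends only on $X$, $f^2$ depends only on $Y$, and the other costs are fixed. Its minimizer is
$$z^*=3\sum_{m=0}^L(a_m+b_m)\Lambda^{-m-1}. \tag{14}$$

### 5.2 Weighted Norms and the Lower Bound

Use the time $\sigma=\ell-1\in[0,S]$, and let a prime denote $d/d\sigma$. Then $x'=s\dot x$ and $x''+x'=s^2\ddot x$. Fix exponents with
$$1/n<1/\alpha<\beta_0<\beta<3/2, \tag{15}$$
and define
$$\nu_0=S^{\beta_0/2},\qquad\nu(\sigma)=\nu_0(1+\sigma)^{-\beta/2},\qquad\omega(\sigma)=\exp\int_0^\sigma\nu,$$
$$|x|_0=\sup_{[0,S]}\frac{\|x\|}{\omega},\qquad|x|_2=\operatorname*{ess\,sup}_{[0,S]}\frac{\|x''+x'\|}{\nu^2\omega}.$$
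For stacked positions, $|\cdot|_0$ is the maximum over the agents. Let $\mathcal Z$ be the space of $\mathbb R^n$-valued signals with Lipschitz derivative and $x(0)=x'(0)=0$.

**Lemma 5.3.** We have $\ln\omega(S)=o(S)$. For all large $S$, the following hold.

(a) The function $\nu\omega$ is increasing. Every $x\in\mathcal Z$ satisfies $\|x'\|\le2\nu\omega|x|_2$ and $|x|_0\le2|x|_2$.

(b) For every $\varepsilon>0$, the set $\{x\in\mathcal Z:|x|_2\le1\}$ is covered by at most $\exp(cS\varepsilon^{-\alpha})$ balls of radius $\varepsilon$ in $|\cdot|_0$. The constant $c$ is independent of $S$ and $\varepsilon$.

**Theorem 5.1.** Let $N\ge2$, $n\ge1$ and $\beta>1/n$. Any gain $K$ of any controller that solves DPTCO on $\mathcal F_1$ satisfies
$$\limsup_{t\to T}\ s^2\ell^{\beta}K=\infty.$$
This remains true if $\Pi^i$ may depend arbitrarily on the whole function $f^i$, and (2) is required for agent $i$ only between runs with the same $f^i$.

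**Proof.** Suppose that $K\le cs^{-2}\ell^{-\beta}$. Decreasing $\beta$ preserves this bound, so we may choose exponents as in (15). Since $\alpha<n$, we can fix $n_0$ so large that
$$B=n_0^n\ge32(4\Lambda)^\alpha. \tag{16}$$
Put $S=L\ln\Lambda$ with $L$ large, and consider the finitely many runs for the costs of Lemma 5.2. All constants below are independent of $L$.

*Weak dependence on the other agents.* Take two runs with the same $f^i$, so that $\eta^i=0$. The proof of (3) uses (2) only for this agent and this pair. With Lemma 5.3(a), it gives
$$|\delta q^i|_2\le c_4\nu_0^{-2}\big(|\delta q|_0+2\nu_0|\delta q^i|_2\big)$$
for a constant $c_4>0$. For large $L$, the last term can be absorbed:
$$|\delta q^i|_2\le\vartheta\,|\delta q|_0,\qquad\vartheta=2c_4S^{-\beta_0}. \tag{17}$$

For two arbitrary runs, Lemma 2.1(a) gives $|\delta q|_0\le c$ and $|\delta q^i|_2\le2c_1\nu_0^{-2}$. Choose a constant $d_0$ such that these quantities are at most $d_0$ and $\vartheta d_0$, respectively. Put $d_m=d_0(2\Lambda)^{-m}$.

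*Simulation by a protocol.* Let $q$ be the run for the actual inputs $(X,Y)$. We construct signals $w_m$, determined by the messages published before round $m$, such that
$$|q-w_m|_0\le d_m. \tag{18}$$
Let $w_0$ be the position signal of one fixed run, and set $\hat q^i_{-1}=w_0^i$.

In round $m$, agent $i$ considers all runs in which its own cost is the actual one. It selects one whose positions are closest to $w_m$ in $|\cdot|_0$, with a fixed rule for ties. Let $\hat q^i_m$ be its own position in the selected run.

The actual run is a candidate, so the selected run is within $2d_m$ of it. By (17),
$$|\hat q^i_m-q^i|_2\le2\vartheta d_m.$$
The increment $\Delta^i_m=\hat q^i_m-\hat q^i_{m-1}$ therefore lies in $\mathcal Z$ and satisfies $|\Delta^i_m|_2\le8\Lambda\vartheta d_m$. For $m=0$, this follows from the choice of $d_0$.

For $i=1,2$, let $Z^i_{m,j}$ be a point of a fixed net that lies within $2^{-j-2}d_{m+j+1}$ of $\Delta^i_m$ in $|\cdot|_0$. By Lemma 5.3(b), we may take
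$$h_j=cS(64\Lambda^2\vartheta)^\alpha(4\Lambda)^{\alpha j}.$$
Define
$$w^i_{m+1}=w_0^i+\sum_{k=0}^mZ^i_{k,m-k},\qquad i=1,2.$$
For $i\ge3$ the cost is fixed, so both parties can compute $\hat q^i_m$, and we set $w^i_{m+1}=\hat q^i_m$.

The rounding errors sum to at most $d_{m+1}/2$. Also $|\hat q^i_m-q^i|_0\le4\vartheta d_m\le d_{m+1}/2$ for large $L$. This proves (18) for $m+1$.

*Contradiction.* By (16) and (15),
$$\sum_jh_j(16/B)^j\le2h_0=O(S^{1-\alpha\beta_0})\to0.$$
For large $L$, Lemma 5.1 gives two inputs with the same $w_L$. By (14), their minimizers are at least $3\Lambda^{-L-1}$ apart.

At $\sigma=S$ we have $s=\Lambda^{-L}$. By (18) and Lemma 2.1(a),
$$3\Lambda^{-L-1}\le2d_0(2\Lambda)^{-L}\omega(S)+2c_1\Lambda^{-2L}.$$
Since $\omega(S)=e^{o(L)}$, this fails for large $L$. ∎

## 6 Examples

In place of simulations, we give two exact examples in which bounded gain suffices. They show that the lower bounds come from the costs and not from the definition of gain.

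**Example 6.1.** Let the inertias be constant, $C^i=0$, and let the costs be quadratic. Every relation $\simeq$ in the Newton mode is then an equality. The first stage ends at rest at $z^*$, and the torque can be switched off. Bounded gain thus suffices for every $n$ and $N$, even with unknown inertias and unknown quadratic costs. In contrast, the proof of Theorem 3.1 uses only arbitrarily small $C^3$ perturbations of one quadratic.

**Example 6.2.** Let $n=N=1$, and consider a unit mass with known initial state. During $[0,T/2]$ it sweeps the interval $[-R/\rho,R/\rho]$ in open loop, records where the gradient vanishes, and stops. It then makes a smooth move to the recorded point. Strong convexity gives $|\delta z^*|\le\|\delta\zeta^1\|_{T/2}/\rho$, so the gain is bounded on $\mathcal F_1$. By Theorems 3.1 and 5.1, no other pair $(n,N)$ admits bounded gain on $\mathcal F_1$.

## 7 Conclusion

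We have bounded the gain needed for DPTCO with bounded torque, over all deterministic controllers with memory.

| Setting | Impossible | Attained |
|---|---|---|
| $\mathcal F_2$, $n\ge2$, any $N$ | $o(s^{-2}\ell^{-1})$ | $O(s^{-2}\ell^{-1})$ |
| $\mathcal F_1$, $n\ge2$, $N=1$ | $o(s^{-2}\ell^{-1})$ | $O(s^{-2}\ell^{-1})$ |
| $\mathcal F_1$, any $n$, $N\ge2$ | $O(s^{-2}\ell^{-\beta})$ with $\beta>1/n$ | $O(s^{-2})$ |

The first two rows are sharp up to constants. In the third row the power of $s$ is sharp, but a factor $\ell^{1/n+o(1)}$ remains between the bounds. We have not determined whether gain $o(s^{-2})$ is possible there.

## References

Abdel Aal, O. F., Chen, J., Viola, J., and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158:111284.

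Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

Chan, T. M. and Chen, E. Y. (2007). Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37.

Espitia, N., Poveda, J. I., and Krstic, M. (2025). Prescribed-time Newton extremum seeking using delays and time-periodic gains. arXiv:2502.05464.

Karafyllis, I. (2006). Finite-time global stabilization by means of time-varying distributed delay feedback. *SIAM Journal on Control and Optimization*, 45.

Kibangou, A. Y. (2012). Graph Laplacian based matrix design for finite-time distributed average consensus. *American Control Conference*.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

Lu, Y. and De Sa, C. (2020). Moniqua: Modulo quantized communication in decentralized SGD. *International Conference on Machine Learning*.

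Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Qin, Z., Jiang, L., Liu, T., and Jiang, Z.-P. (2022). Distributed optimization for uncertain Euler–Lagrange systems with local and relative measurements. *Automatica*, 139.

Shakouri, A. (2022). On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems. *Automatica*, 140:110173.

Song, Y., Wang, Y., Holloway, J., and Krstic, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica*, 83:243–251.

Tsitsiklis, J. N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity*, 3.

Zhang, Y., Deng, Z., and Hong, Y. (2017). Distributed optimal coordination for multiple heterogeneous Euler–Lagrangian systems. *Automatica*, 79.

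Zhou, B., Michiels, W., and Chen, J. (2022). Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback. *IEEE Transactions on Automatic Control*, 67.

Zuo, G., Li, M., and Zhu, L. (2024). Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems. arXiv:2407.19496.

## Appendix A. Proof of Lemma 2.1

(a) By Property 2.1, the function $E=(\dot q^i)^\top M^i\dot q^i$ satisfies
$$|\dot E|=2|(\dot q^i)^\top\tau^i|\le2U\sqrt{E/k_m}.$$
Since $E\to0$ as $t\to1$, we get $\|\dot q^i\|\le Us/k_m$. Integration gives the position bound, and (1) gives the acceleration bound. The gain is not used.

(b) Solve (1) for $\ddot q^i$. Part (a) and Property 2.2 give
$$\|\delta\ddot q^i\|\le k_m^{-1}\|\delta\tau^i\|+c\big(\|\delta q^i\|+s\|\delta\dot q^i\|\big).$$
Combine this with (2) and
$$\|\delta\zeta^i\|_t\le(1+2\mathcal L_{ii}+\varrho)D(t)+\|s\,\delta\dot q^i\|_t+\eta^i(t).$$

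(c) Let $p^i=q^i+s\dot q^i$ and $P(t)=\max_i\|\delta p^i\|_t$. The identity $\frac d{dt}(\delta q^i/s)=\delta p^i/s^2$ gives $D\le P$, and hence $\|s\,\delta\dot q^i\|_t\le2P(t)$. Since $\dot p^i=s\ddot q^i$, inequality (3) yields
$$\|\delta\dot p^i\|\le\kappa\big(P+\max_l\eta^l\big).$$
Both assertions follow from Grönwall's inequality, started at $0$ and at $t'$, respectively. ∎

## Appendix B. Proof of Lemma 4.1

Let $\bar{\mathcal L}=\mathcal L\otimes I_n$, and let $q_p$ minimize
$$F_p(q)=\sum_if^i(q^i)+\frac{k_p}2\,q^\top\bar{\mathcal L}q.$$
Put $e=q_p-1_N\otimes z^*$, and let $e_\perp$ be its component orthogonal to the consensus subspace. The stack $g^*$ of the vectors $\nabla f^i(z^*)$ is uniformly bounded and orthogonal to that subspace. Strong convexity gives
$$\rho\|e\|^2+k_p\lambda_2\|e_\perp\|^2\le\|g^*\|\,\|e_\perp\|.$$
Hence $\|e\|^2\le\|g^*\|^2/(4\rho k_p\lambda_2)$. If $N=1$, then $e=0$. Fix $k_p$ so that $\|e\|\le r_1/2$.

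In this proof, a prime denotes differentiation with respect to $k_0t$, where $k_0\ge1$. The stacked closed loop is
$$Mq''+C(q,q')q'=-\nabla F_p(q)-q'.$$
It does not contain $k_0$, and its initial state is uniformly bounded. The energy $E=\frac12q'^\top Mq'+F_p(q)-F_p(q_p)$ satisfies $E'=-\|q'\|^2$, so $x=q-q_p$ is uniformly bounded. Therefore
$$(x^\top Mq')'=q'^\top Mq'+x^\top(M'-C)q'-x^\top\nabla F_p-x^\top q'\le c\|q'\|^2-\frac\rho2\|x\|^2.$$
For small $\varepsilon>0$, the function $V=E+\varepsilon x^\top Mq'$ is equivalent to $\|x\|^2+\|q'\|^2$ and satisfies $V'\le-cV$. Thus
$$\|x(t_1)\|+\|\dot q(t_1)\|\le c\,k_0e^{-c'k_0t_1},$$
with $c,c'>0$ independent of $k_0$. Choose $k_0$ so that the right side is at most $r_1/2$. The energy bound also bounds the torque. ∎

## Appendix C. Proof of Lemma 4.2

Write $\ddot q^i=A^i\tau^i+e^i$. As long as $\|q^i-z^*\|+s\|\dot q^i\|\le r^{9/10}$, Properties 2.1 and 2.2 give
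$$\|e^i\|\le c\|q^i-z^*\|\,\|\tau^i\|+c\|\dot q^i\|^2\le cr^{9/5}s^{-2}.$$
Hence $\|\ddot q^i\|\le cr^{19/20}s^{-2}$. On the stage,
$$\int_{t_j}^ts^{-2}\le\frac1{s(t)},\qquad\int_{t_j}^ts^{-1}\le\ell_{j+1}\le\ln(1/r).$$
Two integrations from (7) give
$$\|q^i-z^*\|+s\|\dot q^i\|\le cr^{19/20}\ln(1/r).$$
This is strictly less than $r^{9/10}$ for small $r$, so the assumed bound persists throughout the stage. Integrating $e^i$ in the same way over a slot gives
$$s\|\dot q^i-\dot{\bar q}^i\|\le cr^{9/5},\qquad\|q^i-\bar q^i\|\le cr^{9/5}\ln(1/r).$$
Both quantities are $O(r^{7/4})$. ∎

## Appendix D. Proof of Lemma 5.1

Let $H$ denote Shannon entropy with natural logarithms, and put $\Theta=B/16\ge2$. We use Pinsker's inequality in the following form: a distribution on $\mathcal B$ with entropy at least $\ln B-d$ is within $\sqrt{d/2}$ of the uniform distribution in total variation.

Before round $m$, we maintain a nonempty product set $\mathcal P\times\mathcal Q$ of inputs. On this set, all messages published so far and all labels $a_k,b_k$ with $k<m$ are constant. Consequently, $X^m$ and the first party's messages composed in rounds up to $m$ are functions of $X\in\mathcal P$ alone.

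Let $X$ be uniform on $\mathcal P$. Let $W_j$ list the first party's messages that were composed before round $m$ and are published in rounds $m,\dots,m+j-1$. In particular, $W_0$ is empty. Define
$$\Psi=\sum_{j\ge0}\Theta^{-j}\big[\ln|\mathcal X_{L+1-m}|-H(X^m\mid W_j)\big].$$
Every term is nonnegative. Define the second party's potential in the same way. We keep both potentials at most $1/8$. For $m=0$ we take all inputs, and both potentials are zero.

Let $V_j=(W_{j+1},Z_{m,0},\dots,Z_{m,j})$, omitting messages that do not exist. The new messages lower the conditional entropy by at most $h_0+\dots+h_j$. Hence
$$\sum_j\Theta^{-j}\big[\ln|\mathcal X_{L+1-m}|-H(X^m\mid V_j)\big]\le\Theta\Psi+\frac{\Theta}{\Theta-1}\sum_jh_j\Theta^{-j}\le\frac\Theta4.$$
Subadditivity gives
$$H(X^m\mid V_j)\le\ln B+\sum_{b\in\mathcal B}H(X^m_b\mid a_m,V_j).$$
Since $\ln|\mathcal X_{L+1-m}|=\ln B+B\ln|\mathcal X_{L-m}|$, it follows that
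$$\frac1B\sum_{b\in\mathcal B}\sum_j\Theta^{-j}\big[\ln|\mathcal X_{L-m}|-H(X^m_b\mid a_m,V_j)\big]\le\frac\Theta{4B}=\frac1{64}. \tag{19}$$

Draw a pair uniformly from $\mathcal P\times\mathcal Q$. Restrict $\mathcal P$ to the drawn value of $(a_m,V_0)$, and restrict $\mathcal Q$ in the corresponding way. This fixes $a_m$, $b_m$ and all messages published in round $m$.

The first party's new potential is a nonnegative function of the value of $(a_m,V_0)$ and of the label $b_m$. These two are independent. If $b_m$ were uniform, the mean of the new potential would be the left side of (19). By Markov's inequality, it would then exceed $1/8$ with probability at most $1/8$.

The term $j=0$ of the second party's potential gives $H(b_m)\ge\ln B-1/8$. So $b_m$ is within $1/4$ of uniform, and the true probability is at most $3/8$. The same bound holds for the second party. Since $3/8+3/8<1$, some restriction keeps both potentials at most $1/8$.

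At $m=L$, the bound $H(a_L)\ge\ln B-1/8>0$ gives two elements of $\mathcal P$ with different labels $a_L$. Pair both with the same element of $\mathcal Q$. ∎

## Appendix E. Proof of Lemma 5.2

Choose $c_3\ge12\sqrt n$ so that
$$\bar h:=3c_\psi N\bar\rho\sqrt n/c_3\le\min\{R,(\varrho-\rho)/2\}.$$
Set $\varphi_X=0$ for $X\in\mathcal X_0$. For $X=(a,(X_b)_b)$, set
$$\varphi_X(x)=-\frac{3N\bar\rho}{\Lambda}\psi(x)\,a^\top x+\Lambda^{-2}\sum_{b\in\mathcal B}\varphi_{X_b}\big(\Lambda x-3(a+b)\big).$$

We show by induction that $\varphi_X$ is supported in the unit ball and that $\|\nabla^2\varphi_X\|\le\bar h$. The first term has these properties by (5), and it is linear on the ball of radius $1/2$. The terms of the sum are supported in the balls of radius $1/\Lambda$ centered at $3(a+b)/\Lambda$. These balls are disjoint and lie inside the ball of radius $1/2$. The scaling preserves the Hessian bound, and at each point at most one term has a nonzero Hessian. This proves the claim, which also gives $\|\nabla\varphi_X(0)\|\le\bar h$.

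Give every agent the cost $\bar\rho\|x\|^2/2$, and add $\varphi_X$ for agent 1 and $\varphi_Y$ for agent 2. The resulting tuple lies in $\mathcal F_1$. Denote its sum by $F_{X,Y}$.

Let $a,b$ be the root labels of $X,Y$, and put $z=3(a+b)/\Lambda$. Completing the square on the ball of radius $1/\Lambda$ about $z$ gives
$$F_{X,Y}(x)=\Lambda^{-2}F_{X_b,Y_a}\big(\Lambda(x-z)\big)+\text{const}.$$
At depth zero the minimizer is $0$. By induction, the minimizer of $F_{X,Y}$ is $z$ plus $\Lambda^{-1}$ times the minimizer of $F_{X_b,Y_a}$, and its norm is at most $1/2$. This proves (14). ∎

## Appendix F. Proof of Lemma 5.3

We have $\ln\omega(S)=O(S^{1-(\beta-\beta_0)/2})=o(S)$.

(a) For $\nu_0\ge2$ we have $|\nu'|\le\nu^2/\nu_0\le\nu^2/2$. Hence
$$(\nu\omega)'=(\nu^2+\nu')\omega\ge\nu^2\omega/2.$$
For $x\in\mathcal Z$,
$$x'(\sigma)=\int_0^\sigma e^{u-\sigma}(x''+x')(u)\,du.$$
Thus $\|x'\|\le2\nu\omega|x|_2$. Since $\nu\omega=\omega'$, a second integration gives $\|x\|\le2\omega|x|_2$.

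(b) We adapt the interpolation argument of Kolmogorov and Tikhomirov (1959). For $\varepsilon\ge2$, one ball suffices by (a). Otherwise put $h=\sqrt{\varepsilon/5}$. For large $S$, the interval $[0,S]$ splits into at most $3S/h$ pieces, on each of which $\int(1+\nu)\le h$. On each piece, $\omega$ changes by a factor of at most $e$, and $1+\nu$ changes by a factor of at most $2$.

If $|x|_2\le1$, part (a) gives $\|x''\|\le(1+\nu)^2\omega$. Piecewise linear interpolation therefore has error at most $2h^2$ in $|\cdot|_0$. Each nodal value has norm at most $2\omega$, so it can be rounded to within $h^2\omega$ using one of $(c/h^2)^n$ points. The total error is at most $5h^2=\varepsilon$.

The logarithm of the number of resulting functions is at most $cS\varepsilon^{-1/2}\ln(c/\varepsilon)$. This is at most $cS\varepsilon^{-\alpha}$, because (15) gives $\alpha>2/3$. ∎
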